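# What Can Be Diagnosed? The Finest Diagnosable Abstraction of a Hypothesis Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Grastien, Haslum and Thiébaux extended Reiter's theory of diagnosis to any well partially ordered space of hypotheses, such as multisets or sequences of faults. Their theory takes the space as given, and does not say whether the sensors can support the distinctions that it draws. In this paper, we develop the corresponding theory of diagnosability. For every system and every detection delay, a hypothesis space has a finest order-preserving abstraction in which the system is diagnosable. If the space is well partially ordered, two hypotheses can be compared in this abstraction by finitely many consistency tests on two copies of the model.

We then determine the complexity of the theory for finite automata without unobservable cycles. For each fixed delay, with the fault types part of the input, the comparison is PSPACE-complete for sets of faults, Ackermann-complete for multisets and hyper-Ackermann-complete for sequences. Although the order of the abstraction is decidable, its triviality is not. No algorithm can tell whether a finite automaton with two fault types has any non-trivial monotone property of its fault sequence that is diagnosable. In contrast, we decide in polynomial time whether the fault sequence itself is diagnosable with some bounded delay.

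## 1. Introduction

A discrete event system (DES) is diagnosed by inferring what has gone wrong in it from a model and from the events that its sensors report. Since the work of Sampath et al. (1995), this on-line problem has been paired with a design-time one, *diagnosability*. It asks whether every fault is certain to be identified within a bounded delay.

Grastien, Haslum and Thiébaux (2023) gave a general account of the on-line problem. Where Reiter (1987) reasons about sets of faults, they allow any well partially ordered *hypothesis space*. Their main examples are the set, multiset and sequence hypothesis spaces (SHS, MHS and SqHS), which record which faults occurred, how often, and in what order. Spaces are related by order-preserving maps called *abstractions*.

This freedom leaves the designer with a choice. A space that is too coarse discards information that the sensors provide. A space that is too fine draws distinctions that they cannot resolve. The classical diagnosability tests check a choice that has already been made. We ask for the best choice: what is the most refined space in which a given system is diagnosable?

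For each delay, we show that there is a unique answer, the *finest diagnosable abstraction*. Its order says when one hypothesis is *separable* from another, meaning that some diagnosable monotone property holds of the first and fails of the second. In every well partially ordered space, separability can be decided by finitely many tests on two copies of the model.

Our main results classify the resulting problems for finite automata without unobservable cycles. Table 1 summarises them.

| Question | SHS | MHS | SqHS |
|---|---|---|---|
| Is $h$ separable from $h'$ with a given delay? | PSPACE-complete | Ackermann-complete | hyper-Ackermann-complete |
| Is $h$ separable from $h'$ with some delay? | PSPACE-complete | undecidable | undecidable |
| Is any non-trivial monotone property diagnosable? | in PSPACE | undecidable | undecidable |
| Is the whole space diagnosable with some delay? | in P (known) | in P (known) | in P |

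*Table 1: Results for finite automata without unobservable cycles. The fault types are part of the input.*

For sequences, the two undecidability results hold with two fault types, and both problems are decidable with one. They require neither several observers nor an infinite state space.

The existence and computability of the abstraction follow from standard arguments about well partial orders. The lower bounds need more, because producing the same observation is a symmetric relation while computation is directed. We show that the preference order supplies the direction, so that the ambiguities of a finite automaton can simulate a machine with unreliable memory. The polynomial-time test for sequences rests on a separate fact: once two behaviours of a diagnosable system with the same observation disagree about the order of faults, they can stay indistinguishable only by producing essentially periodic fault sequences.

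Section 2 gives motivating examples. Section 3 defines diagnosability in an arbitrary hypothesis space and constructs the finest abstraction. Section 4 shows how to compute with it. Sections 5 and 6 prove the completeness and undecidability results, and Section 7 gives the polynomial-time test. Section 8 discusses related work, and Section 9 concludes.

## 2. Motivating Examples

### 2.1 Polled Alarms

A controller polls a substation. Between two polls, either nothing happens, or one of the faults $a,b,c$ occurs, or both $a$ and $b$ occur in either order. Each poll reports which faults have occurred since the previous one.

Fault counts are diagnosable in this system. Fault sequences are not, since $ab$ and $ba$ can produce the same report. Yet counts lose information, because the position of each $c$ is always known. The best space identifies two sequences exactly when they differ by exchanges of adjacent $a$ and $b$. It lies strictly between MHS and SqHS.

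### 2.2 Chains of Ambiguity

Consider a system whose faults all occur at start-up, after which it repeats one signal for ever. Without faults, the signal is $A$. After fault $a$ it is $A$ or $B$. After the two faults $bc$ it is $B$, and after $b$ alone it is $C$.

Fault $b$ on its own is recognised at once. However, a monotone property that holds of $b$ also holds of $bc$. To be diagnosable, it must then hold of $a$, and therefore of the fault-free behaviour. Separability thus depends on chains that alternate between the preference order and the ambiguities of the system.

### 2.3 The Role of the Delay

Suppose that a system emits an alarm repeatedly, either because of one permanent fault $a$, or because a transient fault $b$ precedes every alarm. The property "$a$ occurred, or $b$ occurred at least $d$ times" is diagnosable with a delay of $d$ observations, and with no smaller delay. Each increase in the delay permits a new distinction. We therefore define a finest abstraction for each delay, and treat an unspecified delay as a separate problem.

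## 3. The Diagnosability Problem

### 3.1 Systems and Hypothesis Spaces

A *system* is a prefix-closed set of finite event sequences, called *behaviours*. Some events are observable, and $\Pi(\sigma)$ is the sequence of observable events of $\sigma$. A *finite system* is given by a nondeterministic finite automaton with one initial state and no cycle of unobservable events.

Following Grastien et al. (2023), a *hypothesis space* is a partial order $(\mathbb H,\preceq)$ together with a map $\mathit{hypo}$ from behaviours to $\mathbb H$. An *abstraction* is an order-preserving map $\alpha$ from $\mathbb H$ to another partial order. The latter becomes a hypothesis space under $\alpha\circ\mathit{hypo}$.

We write ${\uparrow}S$ and ${\downarrow}S$ for the upward and downward closures of a set $S$. A sequence $h_0,h_1,\dots$ is *bad* if $h_i\not\preceq h_j$ whenever $i<j$. The space is *well partially ordered* if all bad sequences are finite.

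The three standard spaces are defined over a finite set $F$ of unobservable *fault types*. We represent their hypotheses by words over $F$, and $\mathit{hypo}(\sigma)$ by the sequence of faults in $\sigma$. The relation $u\preceq v$ has the following meanings.

- In SHS, every letter of $u$ occurs in $v$.
- In MHS, every letter occurs at least as often in $v$ as in $u$.
- In SqHS, $u$ is a subsequence of $v$.

Words related in both directions represent the same hypothesis. The empty word $\varepsilon$ is the *nominal* hypothesis. All three spaces are well partially ordered (Higman, 1952).

### 3.2 Diagnosability Definition

Throughout the paper, a *delay* is an integer $d\ge1$.

**Definition 1 (Diagnosability).** Hypothesis $h$ *can be mistaken for* $h'$ with delay $d$, written $h\leadsto_d h'$, if there are behaviours $\sigma\tau$ and $\sigma'$ such that
$$\mathit{hypo}(\sigma)=h,\qquad \mathit{hypo}(\sigma')=h',\qquad |\Pi(\tau)|\ge d,\qquad \Pi(\sigma\tau)=\Pi(\sigma').$$
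An abstraction $\alpha$ is *$d$-diagnosable* if $h\leadsto_d h'$ implies $\alpha(h)\preceq\alpha(h')$. The system is *diagnosable in $\mathbb H$* if the identity map is $d$-diagnosable for some $d$.

In other words, every diagnosis candidate must account for everything that had happened $d$ observations earlier. For finite systems, this is the definition of Sampath et al. (1995) in SHS. In MHS it is the $[1,\infty]$-diagnosability of Jiang, Kumar and Garcia (2003).

A *pattern* is an upward-closed set of hypotheses, that is, a monotone property. Its indicator function is an abstraction onto $\{0<1\}$. A pattern $U$ is therefore $d$-diagnosable when $h\in U$ and $h\leadsto_d h'$ imply $h'\in U$.

**Definition 2 (Separability).** Hypothesis $h$ is *$d$-separable* from $h'$ if some $d$-diagnosable pattern contains $h$ but not $h'$. In the standard spaces, a pattern is *non-trivial* if it contains the hypothesis of some behaviour but not $\varepsilon$.

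### 3.3 The Finest Diagnosable Abstraction

Let $\sqsubseteq_d$ be the transitive closure of the union of $\preceq$ and $\leadsto_d$. Let $\mathbb H_d$ be the partial order obtained by identifying hypotheses that $\sqsubseteq_d$ relates in both directions, and let $\alpha_d:\mathbb H\to\mathbb H_d$ be the quotient map.

**Theorem 1.** *For every system, hypothesis space and delay $d$:*

1. *An abstraction $\alpha$ is $d$-diagnosable if and only if $\alpha=\beta\circ\alpha_d$ for an order-preserving map $\beta$. In particular, $\alpha_d$ is $d$-diagnosable.*
2. *Hypothesis $h$ is $d$-separable from $h'$ if and only if $h\not\sqsubseteq_d h'$.*
3. *If $\mathbb H$ is well partially ordered, so is $\mathbb H_d$.*

**Proof:** An abstraction preserves $\preceq$. It is therefore $d$-diagnosable exactly when $h\sqsubseteq_d h'$ implies $\alpha(h)\preceq\alpha(h')$. By antisymmetry, such a map is constant on the classes of $\mathbb H_d$, which gives (1).

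The set $\{h'\mid h\sqsubseteq_d h'\}$ is the least $d$-diagnosable pattern that contains $h$. This gives (2).

Representatives of a bad sequence of $\mathbb H_d$ form a bad sequence of $\mathbb H$, which gives (3). $\square$

By part (3), the finest abstraction is again a space of the kind studied by Grastien et al. To use it, we must be able to decide its order.

## 4. Computing in the Finest Abstraction

The chains that define $\sqsubseteq_d$ may pass through arbitrarily large hypotheses. We explore them by tests.

**Definition 3 (Twin Test).** Let $s$ be a hypothesis and $S$ a finite set of hypotheses. The test $\mathrm{twin}_d(s,S)$ returns a hypothesis $g'\notin{\uparrow}S$ such that $s\preceq g\leadsto_d g'$ for some $g$. If there is no such $g'$, the test fails.

This test combines two copies of the model. The first must satisfy the descendant property of $s$, and the second the negated descendant properties of $S$. These are properties that the on-line theory already uses.

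> **Algorithm 1: the least diagnosable pattern containing $h$**
>
> 1. $S:=\{h\}$; $O:=\{h\}$
> 2. **while** $O\neq\emptyset$, choose $s\in O$ and run $\mathrm{twin}_d(s,S)$:
>    - if the test returns $g'$, add $g'$ to both $S$ and $O$;
>    - otherwise, remove $s$ from $O$.
> 3. **return** $S$

**Theorem 2.** *If $\mathbb H$ is well partially ordered, Algorithm 1 terminates and returns a set $S$ with ${\uparrow}S=\{h'\mid h\sqsubseteq_d h'\}$. Hence $\sqsubseteq_d$ is decidable whenever $\preceq$ is decidable and twin tests are computable.*

**Proof:** The elements of $S$, in order of insertion, form a bad sequence. Only finitely many tests can therefore succeed. Each failed test removes an element from $O$, so the algorithm terminates.

By induction, $h\sqsubseteq_d s$ for every $s\in S$. Conversely, when $s$ leaves $O$, every $g'$ with $s\preceq g\leadsto_d g'$ lies in ${\uparrow}S$. This remains true as $S$ grows. The final ${\uparrow}S$ is thus a $d$-diagnosable pattern that contains $h$, and so it contains the least one. $\square$

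For a finite system with $n$ states, tests are solved on the *twin plant* (Jiang et al., 2001; Yoo & Lafortune, 2002). Its states are pairs of system states. A *step* is either an unobservable transition of one copy, or a transition of both copies on the same observable event. Each step emits at most one fault.

In each standard space, the words above $s$ are recognised by a deterministic automaton with at most $2^{|s|}$ states. A twin test is then a reachability problem in the product of the following components:

- the twin plant;
- a controller with $d+2$ states that guesses the end of $\sigma$ and counts the later observations;
- the automaton for $s$, which reads the faults of $\sigma$;
- the automata for the elements of $S$, which read the faults of the second copy.

For labelled Petri nets, the same product gives a coverability problem, which is decidable (Karp & Miller, 1969). Theorem 2 therefore applies to these infinite-state systems too.

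## 5. Complexity in Different Hypothesis Spaces

Let $F_\omega$ and $F_{\omega^\omega}$ be the fast-growing functions of these indices. The classes *Ackermann* and *hyper-Ackermann* consist of the problems solvable in time $F_\omega(p(n))$ and $F_{\omega^\omega}(p(n))$, with $p$ primitive recursive and multiply recursive respectively. Applying a primitive recursive function to the time bound does not change either class (Schmitz, 2016).

**Theorem 3.** *Given a finite system, a delay $d$ and two words $h,h'$, deciding whether $h\sqsubseteq_d h'$ is PSPACE-complete in SHS, Ackermann-complete in MHS and hyper-Ackermann-complete in SqHS. The lower bounds hold for every fixed $d$. In SqHS with two fault types, the problem is Ackermann-hard.*

### 5.1 Upper Bounds

In SHS, we guess a chain from $h$ to $h'$ one link at a time. A link $g\leadsto_d g'$ is verified by guessing a path of the twin plant while storing two states, two sets of faults and a binary counter. This takes polynomial space.

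For the other spaces we use the length function theorems (Figueira et al., 2011; Schmitz & Schnoebelen, 2011; see also Schmitz, 2016). Fix an increasing elementary function $c$. Consider a bad sequence over $k$ fault types whose $i$-th element has length at most $c^i(x)$, where $c^i$ is the $i$-th iterate. It has at most $F_\omega(p(x+k))$ elements in MHS, and at most $F_{\omega^\omega}(p(x+k))$ in SqHS. Here $p$ is a primitive recursive function that depends only on $c$.

Run Algorithm 1, answering each test with a shortest path in the product. At any point, let $x$ be $n^2(d+2)$ plus the total length of the words in $S$. The product has at most $x4^x$ states, which bounds the length of the next word. The theorems thus apply with $c(x)=x+x4^x$. The running time is primitive recursive in the input and the final size of $S$, and both upper bounds follow.

### 5.2 Systems with Prescribed Ambiguities

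A *transducer* $\mathcal T$ is a finite directed graph with an initial vertex, whose edges are labelled by pairs of words over $F$. Let $P(\mathcal T)$ be the set of pairs obtained by concatenating labels along paths from the initial vertex. There are no final vertices, so every such path counts.

The system $G(\mathcal T)$ first chooses the left or the right side by an unobservable event that is not a fault. At any vertex, it may then emit the observable event *idle* and stay there. Alternatively, it chooses an outgoing edge, performs the faults on its side of the label, emits the name of the edge as an observable event, and moves along the edge. This is a finite system of polynomial size, and it has no deadlock.

**Lemma 1.** *In each standard space and for every delay $d$, the relation $\sqsubseteq_d$ of $G(\mathcal T)$ is the least transitive relation that contains $\preceq$, $P(\mathcal T)$ and the inverse of $P(\mathcal T)$.*

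**Proof:** Let $(u,v)\in P(\mathcal T)$. Following the same path on both sides and then idling $d$ times shows that $u\leadsto_d v$ and $v\leadsto_d u$.

Conversely, let $\sigma,\tau,\sigma'$ be as in Definition 1. Let $\sigma_1$ be the prefix of $\sigma\tau$ that ends with the first observable event of $\tau$. Let $\sigma_1'$ be the prefix of $\sigma'$ that ends with the corresponding event. Both have completed the same path of $\mathcal T$. Their fault words are therefore equal, or form a pair of $P(\mathcal T)$ in one order or the other. Finally, $\mathit{hypo}(\sigma)\preceq\mathit{hypo}(\sigma_1)$ and $\mathit{hypo}(\sigma_1')\preceq\mathit{hypo}(\sigma')$. $\square$

### 5.3 Simulating Lossy Machines

A *lossy machine* has finitely many control states and a partially ordered set $(X,\le)$ of memory contents. It has finitely many transitions $t=(q,\varphi_t,q')$, where $\varphi_t$ is a partial map on $X$. From configuration $(q,x)$ it may move to $(q',\varphi_t(x))$, or it may *lose* data and move to $(q,y)$ for any $y\le x$. We use three kinds of memory.

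- **Tapes.** $X$ consists of the words of a given length, ordered by equality. A transition replaces a specified symbol in a specified cell. These machines simulate linear bounded automata, so reachability is PSPACE-hard.
- **Counters.** $X=\mathbb N^k$, ordered componentwise. A transition tests some counters for zero and adds an integer vector, provided that the result is non-negative. Reachability is Ackermann-hard (Schnoebelen, 2010).
- **A channel.** $X$ consists of all words over an alphabet, ordered by subsequence. A transition appends a specified letter, or removes a specified letter from the front. Reachability is hyper-Ackermann-hard (Chambart & Schnoebelen, 2008; Schmitz, 2016, Section 6).

In all three cases, transitions reflect the order:
$$\varphi_t(x)\le\varphi_t(y)\quad\Longrightarrow\quad x\le y. \tag{1}$$

Two features of Lemma 1 stand in the way of a simulation. The ambiguities are symmetric, so a transition can be used backwards. They also include the pairs produced by incomplete paths. We handle the first by tagging the result of each transition with its name, and the second by a marker fault $\#$.

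**Codes.** The *labels* are the control states, the transitions, and one spare label $\star$ for use in Section 6. For a set $Z$ of labels and $x\in X$, we define a word $\langle Z,x\rangle$.

- For tapes, in SHS, list $Z$ in a fixed order, then the letters $(i,x_i)$ for all cells $i$, then $\#$.
- For a channel, in SqHS, list $Z$ in a fixed order, then $x$, then $\#$. Labels are distinct from channel letters.
- For counters, let $(n_1,\dots,n_m)$ be the indicator vector of $Z$ followed by $x$. The code is
$$f_1^{n_1}\,\#\,f_2^{n_2}\,\#\cdots\#\,f_m^{n_m}.$$
 In MHS, the $f_i$ are distinct faults. In SqHS, they are all the same fault, so only two fault types are used.

A word is *marked* if it contains $\#$ or, in the counter case, at least $m-1$ copies of $\#$. All codes are marked, and the unmarked words form a downward-closed set. In every case,
$$\langle Z,x\rangle\preceq\langle Z',x'\rangle\quad\Longleftrightarrow\quad Z\subseteq Z'\ \text{ and }\ x\le x'. \tag{2}$$
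For the two-fault code, this holds because an embedding must match the $m-1$ copies of $\#$ in order.

**Rule pairs.** For each transition $t=(q,\varphi_t,q')$ and each $x$ in the domain of $\varphi_t$, we have the *rule pair*
$$\big(\langle\{q\},x\rangle,\ \langle\{q',t\},\varphi_t(x)\rangle\big).$$
We build a transducer $\mathcal T$ of polynomial size such that $P(\mathcal T)$ consists of all rule pairs and some pairs of unmarked words. It has one branch for each transition.

For tapes and channels, the branch writes the labels. It then writes arbitrary memory contents on both sides, with the one change made by $t$, and finishes with $(\#,\#)$.

For counters, consider coordinate $i$ of the two vectors. Its possible values form either a single pair $(a_i,b_i)$ or a family $\{(a_i+j,b_i+j)\mid j\ge0\}$. The branch is the chain of edges
$$(f_1^{a_1},f_1^{b_1}),\quad(\#f_2^{a_2},\#f_2^{b_2}),\quad\dots,\quad(\#f_m^{a_m},\#f_m^{b_m}),$$
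with a loop $(f_i,f_i)$ after edge $i$ in the case of a family. Both outputs become marked on the last edge of the chain, and from then on they form a rule pair.

Fix an initial configuration $(q_0,x_0)$. Let $D$ be the downward closure of the following words:

- all unmarked words;
- $\langle\{q\},x\rangle$, for every reachable $(q,x)$;
- $\langle\{q',t\},\varphi_t(x)\rangle$, for every reachable $(q,x)$ and every transition $t=(q,\varphi_t,q')$ enabled there.

**Lemma 2.** *The word $\langle\{q\},x\rangle$ lies in $D$ if and only if $(q,x)$ is reachable. The two words of any pair in $P(\mathcal T)$ are both in $D$ or both outside it.*

**Proof:** Suppose that $\langle\{q\},x\rangle\in D$. This word is marked, so it lies below one of the listed codes. By (2), there is a reachable $(q,y)$ with $x\le y$. A loss then reaches $(q,x)$. The converse holds by definition.

Unmarked words all lie in $D$. It remains to consider a rule pair for $t$ and $x$. If its first word is in $D$, then $(q,x)$ is reachable, so its second word is in $D$.

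If its second word is in $D$, it lies below a listed code that also carries the label $t$. By (2), there is a reachable $(q,y)$ with $\varphi_t(x)\le\varphi_t(y)$. By (1), $x\le y$. Hence $(q,x)$ is reachable, and the first word is in $D$. $\square$

**Lemma 3.** *In $G(\mathcal T)$, for every delay $d$, configuration $(q,x)$ is reachable if and only if $\langle\{q\},x\rangle\sqsubseteq_d\langle\{q_0\},x_0\rangle$.*

**Proof:** A loss decreases the code. A transition gives
$$\langle\{q'\},\varphi_t(x)\rangle\ \preceq\ \langle\{q',t\},\varphi_t(x)\rangle\ \sqsubseteq_d\ \langle\{q\},x\rangle.$$
One direction follows by induction on the run.

For the other, Lemmas 1 and 2 show that $D$ is downward closed under $\sqsubseteq_d$. It contains the initial code. If $\langle\{q\},x\rangle$ is below that code, it lies in $D$, and $(q,x)$ is reachable by Lemma 2. $\square$

Applying Lemma 3 to the three kinds of machine proves all the lower bounds of Theorem 3.

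## 6. Deciding Whether Anything Is Diagnosable

Theorem 2 decides whether two given hypotheses can be separated with a given delay. We now show that neither the hypotheses nor the delay can be left for the algorithm to choose.

**Theorem 4.** *For finite systems, the following problems are undecidable, and complete for the recursively enumerable sets. This holds in MHS, and in SqHS with two fault types.*

1. *For any fixed delay $d$: is there a non-trivial $d$-diagnosable pattern?*
2. *Is there a non-trivial pattern that is $d$-diagnosable for some $d$?*
3. *Given $h$, is it $d$-separable from $\varepsilon$ for some $d$?*

We need a lossy machine that reaches either very few configurations or all of them. The next lemma adapts the budget technique used to prove that boundedness of such machines is undecidable (Dufourd, Jančar & Schnoebelen, 1999; Mayr, 2003).

**Lemma 4.** *From a deterministic two-counter machine $M$, started with empty counters, one can construct a lossy counter machine with the following properties. If $M$ halts, its reachable configurations are finite in number. Otherwise, all its configurations are reachable.*

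**Proof:** The machine has the counters $c_1,c_2$ of $M$, a reserve $r$, and a counter $s$ of spent tokens. Its states are those of $M$ and a new state $q_0$, in which it starts with all counters empty. It has five kinds of transition.

1. Each step of $M$ is simulated, and takes one token from $r$. An increment moves this token to $c_i$. A successful zero test moves it to $s$. A decrement moves it, together with a token of $c_i$, to $s$.
2. In $q_0$, a token may be moved from any counter to any other.
3. From $q_0$, if $c_1=c_2=s=0$, the machine may enter the initial state of $M$.
4. From any state of $M$, if $r=0$, it may add a new token to $s$ and enter $q_0$.
5. From $q_0$, it may destroy a token of $r$ and enter any state of $M$.

The *size* of a configuration is its total number of tokens.

Suppose that $M$ does not halt. From $q_0$ with size $j$, the machine can gather all tokens in $r$, simulate $j$ steps, and return to $q_0$ with size $j+1$. Every size is thus reachable. Transitions of kinds 2 and 5 then reach every configuration.

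Suppose that $M$ halts after $B-1$ steps. We claim that every reachable configuration has size at most $B$. We also claim that, if its size is $B$ and its state belongs to $M$, then it represents the true run of $M$ after some $j<B$ steps, with $r=B-j$.

Both claims hold initially, and transitions of kinds 1, 2 and 3 preserve them. Kind 4 requires $r=0$, so it applies only at sizes below $B$, and it leads to $q_0$. Kind 5 and proper losses lead to sizes below $B$. The claims follow by induction. $\square$

**Proof of Theorem 4:** The positive instances can be enumerated by trying all delays and behaviours and applying Theorem 2. For hardness, we reduce from the halting problem.

Take the machine of Lemma 4, with the counter codes, the transducer $\mathcal T$ and the set $D$ of Section 5.3. Add to $\mathcal T$ an edge from the initial vertex to a new vertex, labelled $(\varepsilon,\langle\{q_0\},0\rangle)$. Both words lie in $D$, so Lemma 2 still holds.

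Define
$$h^\star=\langle\{\star\},0\rangle,\qquad g_j=\langle\emptyset,0\rangle f_m^{\,j}.$$
Thus $g_j$ is the code with no labels and with $j$ tokens in the last counter.

The system initially chooses, by an unobservable event, among three alternatives:

- it behaves as $G(\mathcal T)$;
- it performs the faults $h^\star$ and then emits a new observable event *tick* for ever;
- it performs the faults $g_0$ and then repeats $f_m$ followed by *tick* for ever.

The first observation distinguishes the first alternative from the other two. So $\leadsto_d$ consists of the pairs of $G(\mathcal T)$ and some new pairs. In a new pair, the left side is a prefix of $h^\star$ or of some $g_j$. The right side is $h^\star$, or $g_j$ with $j\ge d$. One of the new pairs is $h^\star\leadsto_d g_d$.

*Suppose that $M$ does not halt.* Fix any $d$. All configurations are reachable, so both words of every rule pair are below $\langle\{q_0\},0\rangle$ under $\sqsubseteq_d$. By the added edge, they are below $\varepsilon$. Each $g_j$ lies below the code of a configuration, so $g_j\sqsubseteq_d\varepsilon$. Hence also $h^\star\sqsubseteq_d\varepsilon$.

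The fault word of every behaviour is a prefix of one of these words. It is therefore below $\varepsilon$ under $\sqsubseteq_d$. By Theorem 1, all three questions have a negative answer, taking $h=h^\star$ in the third.

*Suppose that $M$ halts*, and let $B$ bound all reachable counter values. By (2), the set $D$ contains neither $h^\star$ nor any $g_j$ with $j>B$. For $d>B$, no new pair has its right side in $D$. Together with Lemmas 1 and 2, this shows that the complement of $D$ is a $d$-diagnosable pattern. It contains $h^\star$ but not $\varepsilon$, which answers questions 2 and 3 positively.

For question 1, let
$$D'=D\cup{\downarrow}\{h^\star,g_0,g_1,\dots\}.$$
Every word of a rule pair carries a control state as a label, so by (2) none of them has been added. Also, $D'$ contains the left side of every new pair. Its complement is therefore $d$-diagnosable for every $d$.

This complement excludes $\varepsilon$. It contains $\langle\{q_0\},x\rangle$ whenever some counter of $x$ exceeds $B$. That word is the hypothesis of a behaviour, because a transition of kind 2 is enabled at $(q_0,x)$. The pattern is non-trivial. $\square$

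Theorems 2 and 4 together imply that no computable function of the input bounds the least delay with which two hypotheses can be separated. The next result shows that the assumptions of Theorem 4 are needed.

**Theorem 5.** *For finite systems in SHS, the problems of Theorem 4 are in PSPACE, and separability with some delay is PSPACE-complete. With one fault type, all these problems are decidable in MHS and SqHS.*

**Proof:** In SHS, suppose that $g\leadsto_d g'$ for some $d>n^2 2^{|F|}$. Two observations of $\tau$ are followed by the same twin state and the same fault set of the second copy. Repeating the segment between them gives $g\leadsto_{d'}g'$ for every $d'$. It thus suffices to consider one delay, which has polynomially many bits. Theorem 3 gives the upper bounds, by trying all fault sets where necessary. The reduction in Lemma 3 does not depend on $d$, which gives the lower bound.

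With one fault type, hypotheses are natural numbers and non-empty patterns are thresholds. By Parikh's theorem, the set $\{(i,j,d)\mid i\leadsto_d j\}$ is effectively semilinear. So is the set of hypotheses of behaviours. Each question is then a sentence of Presburger arithmetic. $\square$

## 7. Diagnosability of Fault Sequences

Before looking for an abstraction, a designer will want to know whether one is needed. For sets and multisets, this can be decided in polynomial time (Jiang et al., 2001; Jiang, Kumar & Garcia, 2003). We prove the same for sequences, with the delay unspecified.

**Theorem 6.** *Whether a finite system is diagnosable in SqHS can be decided in polynomial time.*

### 7.1 Reformulation on the Twin Plant

Restrict the twin plant to its reachable states, and let $N$ be their number. For a path $\pi$, let $u(\pi)$ and $v(\pi)$ be the fault words of the two copies. A path is *initial* if it starts in the initial state. A *cycle* is a non-empty closed path, not necessarily simple. Every cycle contains an observation, and hence so do any $N$ consecutive steps.

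On an infinite initial path, $u_t$ and $v_t$ denote the outputs after $t$ steps, and $u$ and $v$ their limits. In this section, $\preceq$ is the subsequence order.

**Lemma 5.** *The system is diagnosable in SqHS if and only if there is an $e$ such that, on every infinite initial path and for every $t$,*
$$u_t\preceq v_{t+e}\quad\text{and}\quad v_t\preceq u_{t+e}. \tag{3}$$

**Proof:** If the identity is $d$-diagnosable, take $e=dN$ and use the symmetry of the twin plant.

Conversely, assume (3) and consider $\sigma,\tau,\sigma'$ as in Definition 1 with $d=e+N$. They determine an initial path on which the first copy has executed $\sigma$ at some time $t$. At least $e+N$ steps follow, and the steps after time $t+e$ contain a cycle. The first $t+e$ steps therefore extend to an infinite path. This gives $\mathit{hypo}(\sigma)=u_t\preceq v_{t+e}\preceq\mathit{hypo}(\sigma')$. $\square$

### 7.2 A Characterisation

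A *mismatch* of an initial path is a position at which its two outputs have different letters. A non-empty word is *primitive* if it is not a power of a shorter word.

**Lemma 6.** *The system is diagnosable in SqHS if and only if the following conditions hold.*

- **(C1)** *Every cycle $\gamma$ has $|u(\gamma)|=|v(\gamma)|$.*
- **(C2)** *If an initial path $\pi$ ends on a fault-free cycle, then $u(\pi)=v(\pi)$.*
- **(C3)** *Suppose that an initial path $\pi$ has a mismatch and ends in a state $p$ that lies on a cycle. Then there are primitive words $z,z'$, rotations of each other, such that $u(\gamma)\in z^*$ and $v(\gamma)\in z'^*$ for every cycle $\gamma$ at $p$. Moreover, every letter of $u(\pi)$ or $v(\pi)$ at or after a mismatch occurs in $z$.*

Under (C1), the lengths of the two outputs of any path differ by less than $N$, as one sees by deleting cycles. We use this bound throughout.

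**Proof:** *Necessity.* Assume (3). Repeating a cycle that violates (C1) makes one output outgrow the other, contrary to (3). Repeating a fault-free cycle after $\pi$ gives $u(\pi)\preceq v(\pi)\preceq u(\pi)$, which proves (C2).

Let $\pi$ and $p$ be as in (C3), and let $i$ be the first mismatch. By (C1) and (C2), every cycle at $p$ has two non-empty outputs. Let $\mathcal C$ be the set of infinite paths that consist of $\pi$ followed by cycles at $p$.

On such a path, the leftmost embedding of $u$ in $v$ sends position $j$ to a position $j+s(j)$. The shift $s(j)$ is non-decreasing in $j$, and it is positive from $j=i$ on. It is at most $e+N$, by (3) at a time when $|u_t|=j$. Define $s'(j)$ in the same way for the embedding of $v$ in $u$.

Choose a path in $\mathcal C$ and a position $j_0\ge i$ that maximise $k=s(j_0)+s'(j_0)$. Let $\rho$ be a prefix of this path that extends $\pi$, ends at $p$, and has both outputs longer than $j_0+k$. The two shifts at $j_0$ are determined by $\rho$. By maximality, on every path of $\mathcal C$ that extends $\rho$, both shifts are constant from $j_0$ on. For all $j\ge j_0$ we then have
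$$u[j]=v[j+s(j_0)]=u[j+k],\qquad v[j]=u[j+s'(j_0)]=v[j+k].$$
Consequently, $\rho$ determines the whole of $u$ and $v$.

Apply this to the paths $\rho\gamma^\omega$. The word $u(\gamma)^\omega$ does not depend on the cycle $\gamma$, so all the words $u(\gamma)$ have the same primitive root $z$. Likewise, all the words $v(\gamma)$ have the same primitive root $z'$. The displayed equations show that $z^\omega$ and $z'^\omega$ have a common infinite suffix. Hence $z'$ is a rotation of $z$.

A letter outside $z$ occurs only finitely often in $u$ and $v$. Suppose that its largest position $j$ in either word satisfies $j\ge i$. Then it occurs in the other word at position $j+s(j)$ or $j+s'(j)$, which is larger. This contradiction proves (C3).

*Sufficiency.* Fix an infinite initial path. The *backlog* at time $t$ is what remains of $u_t$ after removing its longest prefix that is a subsequence of $v_t$. We first bound its length by a number $R$ that depends only on $N$.

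One step lengthens the backlog by at most one. Until there is a mismatch, one output is a prefix of the other, and the backlog is shorter than $N$. After the first mismatch, the path consists of at most $N$ stretches, each inside one strongly connected component, joined by single steps.

Consider a non-empty stretch that starts at state $p$ with backlog $r$. The common prefix before the first mismatch is already embedded, so (C3) puts every letter of $r$ in $z$. A simple cycle at $p$ has non-empty outputs by (C1) and (C2), so $|z|\le N$.

Any initial part of the stretch can be completed to a cycle at $p$. Its outputs $a$ and $b$ are therefore prefixes of $z^\omega$ and $z'^\omega$, and $|b|>|a|-N$. The word $z'^\omega$ consists of fewer than $|z|$ letters followed by $z^\omega$, and $r\preceq z^{|r|}$. Thus $ra$ embeds in the first $(|r|+1)|z|+|a|$ letters of $z'^\omega$. At most $(|r|+2)N$ of these letters lie beyond $b$. This bounds the backlog throughout the stretch. Applying the bound at most $N$ times gives $R$.

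Now let $e=N(2R+N)$, and suppose that $u_t\not\preceq v_{t+e}$. The two outputs are then different at every time from $t$ to $t+e$. By (C2), any $N$ consecutive steps in this interval emit a fault. At least $2R+N$ faults are emitted in all, and so more than $R$ by the first copy. All of the latter belong to the backlog at time $t+e$, a contradiction. By symmetry, (3) holds. $\square$

### 7.3 Checking the Conditions

**Proof of Theorem 6:** Give weight $1$ to the faults of the first copy and $-1$ to those of the second. Condition (C1) says that no cycle has non-zero weight, which is a shortest path computation. Assume that it holds. We can then find the states reachable with outputs of different lengths by tracking the difference, which lies between $-N$ and $N$.

Mismatches are found in the same way. Along a path, we select one letter in each output and require the two to differ. We track the difference between the numbers of letters that the copies have emitted before their selected letters. If the selected positions are equal, this difference stays between $-N$ and $N$ and ends at zero. One more flag records whether a given fault occurs at or after a selected letter. Reachability in these polynomial-size graphs gives, for each state, whether it can be reached with a mismatch and which letters can occur at or after one. This decides (C2).

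Assume that (C2) holds too, and let $p$ be a state to which (C3) applies. The only candidates for $z$ and $z'$ are the primitive roots of the outputs of one simple cycle at $p$. We check that they are rotations of each other and that $z$ contains the required letters. The outputs of all cycles at $p$ are recognised by automata of polynomial size. Their inclusion in $z^*$ and $z'^*$ can be tested in polynomial time, since these two languages have small deterministic automata. Lemma 6 completes the proof. $\square$

## 8. Related Work

### 8.1 Connection with Diagnosis from First Principles

Hypothesis spaces, abstractions and descendant properties are taken from Grastien, Haslum and Thiébaux (2023). They study diagnosis for one observation and mention diagnosability only in passing. Algorithm 1 is a design-time counterpart of their preferred-last strategy. The two theories can be combined: by their Lemma 2, the minimal diagnosis in $\mathbb H_d$ is obtained by minimising the minimal diagnosis in $\mathbb H$ under $\sqsubseteq_d$.

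### 8.2 Connection with Classical Diagnosability

The twin plant is due to Jiang et al. (2001) and Yoo and Lafortune (2002). Jiang, Kumar and Garcia (2003) extended diagnosability to fault counts, and Jéron et al. (2006) to a given regular pattern. Theorem 6 concerns all subsequence patterns at once, with a common delay.

Grouping faults that cannot be discriminated is an established idea for finite sets of faults (Travé-Massuyès, Escobet & Olive, 2006). Grastien and Torta (2011) studied how abstraction affects the precision of DES diagnosis. We know of no earlier decidability or complexity results for the finest diagnosable abstraction of an infinite ordered space.

High complexity in this area usually comes from other sources. Examples are several observers (Tripakis, 2004; Cassez, 2010) and succinct modular models (Masopust & Yin, 2017). Our lower bounds use one explicit automaton and one observer.

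### 8.3 Well-Structured Systems and Transducers

Algorithm 1 is, in test form, the saturation algorithm for well-structured transition systems (Abdulla et al., 2000; Finkel & Schnoebelen, 2001). The length function theorems, the hardness of lossy machines and the budget technique all come from that literature. Our contribution on this side is the simulation of these machines by the symmetric, prefix-closed ambiguities of a finite system, and its consequences for diagnosability.

Lemma 6 is in the spirit of Choffrut's (1977) twinning condition, with subsequence embedding in place of equality. Detecting a mismatch by comparing two guessed positions is a standard technique for transducers (Gurari & Ibarra, 1983).

## 9. Conclusion and Future Work

For each delay, the sensors of a system determine a finest order-preserving abstraction in which it is diagnosable. The assumption that makes test-based diagnosis terminate, a well partial order, also allows hypotheses to be compared in this abstraction by finitely many tests. For finite systems, the cost of a comparison rises from PSPACE to Ackermann to hyper-Ackermann as one moves from sets to multisets to sequences. For the last two spaces, it is undecidable whether the abstraction distinguishes any behaviours at all. Whether an abstraction is needed can nevertheless be decided in polynomial time.

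The hard systems are artificial, and we have not evaluated Algorithm 1 on industrial models. It would be useful to identify classes of systems, such as the polled system of Section 2.1, whose finest abstraction has a simple description. We also leave open the least number of fault types for which Theorem 4 holds in MHS.
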